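\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Xcal}{\mathcal{X}}

\title{Distributed Online Prediction without a Spanning Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed mini-batching allows $k$ nodes that exchange short messages to learn as well as one processor that sees all of their inputs. It relies on a spanning tree, which ensures that no input is counted twice. We ask whether the same speed-up is available when the topology is unknown and links may be one-way, provided that information can cross the network quickly. We prove that it is not. On networks of diameter $O(\sqrt{\log k})$, any protocol in which each node broadcasts $T$ messages of $B$ bits has a worst-case speed-up of at most $TB\cdot 2^{O(\sqrt{\log k})}$. This holds for a one-dimensional linear loss with i.i.d.\ inputs, and allows unlimited memory and computation. For messages of logarithmic length, the bound is attained up to a factor $k^{o(1)}$ by letting the nodes run a serial algorithm one at a time. Already at diameter three, a linear speed-up requires $\Omega(k/B)$ rounds, whereas six rounds suffice with a spanning tree. We derive corresponding lower bounds on regret, for networks of in-degree three, and for bidirectional networks that nodes can join and leave.
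\end{abstract}

\section{Introduction}

A prediction service that receives more inputs than one processor can handle has to divide them among many nodes. Each node then sees a small part of the stream, and the quality of the service depends on how well the nodes can pool what they have seen. This paper is about what they must know about their network in order to do so.

We recall the stochastic online prediction problem. Inputs $z_1,\ldots,z_m$ are drawn independently from an unknown distribution. A predictor $w_i$ is chosen from a convex set $W$ before $z_i$ is revealed, and it incurs a convex loss $f(w_i,z_i)$. With $F(w)=\E_z[f(w,z)]$ and $w^\star$ a minimizer of $F$ over $W$, the \emph{regret} is
\[
R(m)=\sum_{i=1}^m \bigl(f(w_i,z_i)-f(w^\star,z_i)\bigr).
\]
In the companion problem of stochastic optimization, only a final output $w$ is evaluated, by its \emph{optimality gap} $F(w)-F(w^\star)$.

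Suppose that each of $k$ nodes receives $n=m/k$ inputs. A serial learner that sees everything attains regret of order $\sqrt m$ and a gap of order $1/\sqrt{nk}$. Nodes that never communicate attain only $\sqrt{km}$ and $1/\sqrt n$. We say that a protocol has \emph{speed-up} $S$ if its gap is of order $1/\sqrt{nS}$, so that it does as well as a serial learner with the inputs of $S$ nodes.

\citet{DGSX12} showed that for smooth losses, their distributed mini-batch algorithm asymptotically matches the serial learner on every topology, while each message holds a single vector. The algorithm adds gradients along a spanning tree. They named as a direction for further work the extension to dynamic environments, where links fail and nodes come and go. In such environments a node may be unable to tell who receives its messages, and then the usual constructions of a spanning tree are unavailable.

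Is it enough that information can cross the network quickly? There is reason to hope so, because learning does not need an exact sum. A protocol may lose half of the inputs and count the others up to ten times each, and its variance grows only by a constant factor. The standard lower bounds for optimization over networks rest on the distance that information must travel, and they say little when the diameter is small.

We show that the answer is negative. Consider a fixed directed network with an unknown topology, in which every node broadcasts $B$ bits in each of $T$ rounds. We prove the following for arbitrary randomized protocols.
\begin{itemize}
\item On networks of diameter three, a speed-up of order $k$ requires $TB=\Omega(k)$.
\item On networks of diameter $\lceil\sqrt{\log_2k}\,\rceil$, the speed-up is at most $TB\cdot2^{O(\sqrt{\log k})}$. With short messages, it is therefore optimal up to a factor $k^{o(1)}$ to run a serial algorithm and hand it from one node to the next.
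\item On the same networks, if $TB=k^{o(1)}$ then the regret is at least $\sqrt{km}/k^{o(1)}$. This is almost the regret of not communicating at all.
\end{itemize}

The obstacle is double counting. In our networks each node hears its children in a tree. It also overhears a random selection of a few \emph{loud} nodes, which many others overhear too. The node cannot tell the two kinds of neighbors apart, so its messages say little about its children. The main difficulty is that the protocol is interactive, and can use early rounds to learn about the topology. We handle this by bounding the observed Fisher information with exponentially high probability, which permits a union bound over all possible feedback.

Section~\ref{sec:model} defines the model and analyzes some simple protocols. Section~\ref{sec:lower} states and proves the lower bound, using two lemmas whose proofs are in the appendices. Section~\ref{sec:ext} treats regret and two other network models. We compare with earlier work in Section~\ref{sec:related}, and describe the limits of our results in Section~\ref{sec:conc}.

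\section{Broadcast Protocols and Simple Solutions}\label{sec:model}

A \emph{network} is a strongly connected directed graph on $k\ge2$ nodes, with distinct identifiers from $\{1,\ldots,k^3\}$. If there is an edge from $u$ to $v$, we say that $v$ \emph{hears} $u$. Each node knows $k$, $n$, an upper bound $\Delta$ on the diameter, its own identifier, and the identifiers of the nodes that it hears. It is not told which nodes, or how many, hear it. All nodes share an infinite random string.

A \emph{protocol} runs for $T$ rounds. In each round every node broadcasts one message of $B$ bits. It then receives the messages of all the nodes that it hears, labeled by sender. Memory and computation are unlimited. Until Section~\ref{sec:ext}, each node holds its $n$ inputs from the start. At the end, each node $v$ outputs some $w_v\in W$, and we measure the average gap
\[
G=\frac1k\sum_v\bigl(F(w_v)-F(w^\star)\bigr).
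\]

All of our lower bounds use the following \emph{sign problem}:
\[
W=[-1,1],\qquad z\in\{-1,1\},\qquad \E[z]=\theta,\qquad f(w,z)=-wz .
\]
The loss is linear and its gradients have variance at most one, so it meets the assumptions of \citet{DGSX12}. The gap of $w$ is $|\theta|(1-w\,\sign\,\theta)$. By Hoeffding's inequality, the sign of a sum of $N$ inputs has expected gap at most
\begin{equation}\label{eq:sign}
2|\theta|e^{-N\theta^2/2}\le 2/\sqrt N .
\end{equation}

\subsection{Analyzing the Spanning Tree Solution}

Suppose that every node is told its parent in a tree of shortest paths toward a root. In each round a node sends the identifier of its parent, together with the sum of its own inputs and the latest sums of its children. After $\Delta$ rounds the root has the total, and after $\Delta$ more rounds so does everyone. Thus $T=2\Delta$ and $B=O(\log m)$ give $\E[G]\le2/\sqrt{nk}$ in the sign problem. If all links are bidirectional, breadth-first search finds such a tree in $O(\Delta)$ rounds.

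\subsection{Analyzing Solutions without a Tree}

Without a tree, the nodes can still compute a minimum. If each node repeatedly broadcasts the smallest item that it has seen, then after $\Delta$ rounds all of them hold the smallest item in the network. We call this \emph{flooding}.

\begin{theorem}\label{thm:upper}
The following guarantees hold on every network of diameter at most $\Delta$.
\begin{enumerate}
\item[(a)] Let $W\subset\reals^d$ be a compact convex set of diameter $D$, and let $f(\cdot,z)$ be convex with subgradients of norm at most $M$. For $T\ge\Delta$ there is a protocol with $B=O(d\log m)$ and
\[
\E[G]\le\frac{3DM}{\sqrt{n\min\{k,\lfloor T/\Delta\rfloor\}}}\,.
\]
\item[(b)] For the sign problem, if $T>\Delta$ and $B$ is at least a suitable constant times $\log m$, there is a protocol with $\E[G]\le2/\sqrt{nS}$, where
\[
S=\max\Bigl\{k^{1/\Delta},\ \min\Bigl\{k,\ \Omega\Bigl(\frac{TB}{\Delta\log m}\Bigr)\Bigr\}\Bigr\}.
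\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Use $p=\min\{k,\lfloor T/\Delta\rfloor\}$ phases of $\Delta$ rounds, and let $N=np$. In each phase, every node that has not yet been selected runs projected stochastic gradient descent on its inputs. It starts from the current common iterate and uses the step size $\gamma=2D/(M\sqrt N)$. It rounds its final iterate and its average iterate to a fixed $(D/m)$-net of $W$, which takes $O(d\log m)$ bits. Flooding selects the node with the smallest identifier and delivers its two vectors to everyone. The output is the mean of the $p$ selected averages.

The selection does not depend on the inputs, so this is a serial run on $N$ inputs with at most $k$ roundings. Each rounding increases the squared distance to $w^\star$ by at most $2D^2/m$. The usual telescoping argument bounds the sum of the expected gaps of the iterates by $3D^2/(2\gamma)+\gamma M^2N/2\le2DM\sqrt N$. The claim follows by convexity, since rounding the averages costs at most $DM/m$.

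(b) An identifier and a local sum take $O(\log m)$ bits. So one phase can flood the sums of the $\Omega(B/\log m)$ unselected nodes with the smallest identifiers, which gives the second term. For the first term, each node uses one round to add up its own inputs and those of the nodes that it hears. The total with the most summands is then flooded, with ties broken by identifier. If the largest in-degree is $h$, then $k\le(h+1)^\Delta$, so this total covers at least $k^{1/\Delta}$ nodes. Both cases conclude with~\eqref{eq:sign}.
\end{proof}

These protocols appear wasteful. One takes in a single node per phase, and another adds inputs across a single hop. The next section shows that no protocol is much better.

\section{A Lower Bound on the Speed-Up}\label{sec:lower}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\Delta\ge3$, $T\ge\Delta$ and $B\ge3\log_2k+2$, and define
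\begin{equation}\label{eq:S}
S=C^{\Delta}\,TB\,\Bigl(\frac{k}{TB}\Bigr)^{3/(\Delta+1)} .
\end{equation}
For every $n\ge1$ and every protocol for the sign problem, there exist a value of $\theta$ and a network with $k$ nodes, diameter at most $\Delta$ and in-degrees at most $S$, such that
\[
\E[G]\ge\frac1{\sqrt{nS}}\,.
\]
\end{theorem}

Three special cases show the strength of the bound.

For $\Delta=3$ we have $S=O\bigl((TB)^{1/4}k^{3/4}\bigr)$. A linear speed-up therefore needs $\Omega(k/B)$ rounds, which matches Theorem~\ref{thm: upper}(b) up to a factor $\log m$. With a spanning tree, six rounds are enough.

For $\Delta\le\sqrt{\log_2k}$ and $TB\le k^{1/\Delta}$ we have $S=k^{O(1/\Delta)}$. Adding inputs across one hop is then optimal, up to a constant in the exponent.

For $\Delta=\lceil\sqrt{\log_2k}\,\rceil$ we have $S\le TB\cdot2^{O(\sqrt{\log k})}$. Take a fixed dimension, $m$ polynomial in $k$, and messages of $\Theta(\log k)$ bits. Together with Theorem~\ref{thm:upper}(a), we find that for $\Delta\le T\le k$ the minimax gap for convex Lipschitz losses is
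\[
k^{\pm o(1)}\big/\sqrt{nT}\,.
\]
The number of rounds has taken the place of the number of nodes.

\subsection{The Hard Network}\label{sec:network}

The \emph{record} of a node is its identifier together with all the messages that it sends. Suppose that records have $s$ bits, where $s\ge3\log_2k$. Fix integers $\ell\ge1$ and $q\ge2$, and let
\[
r=14sq^2 .
\]
The network consists of a \emph{sink} and a forest of complete $q$-ary trees of heights between $0$ and $\ell$. The \emph{level} of a node is its height, so leaves have level $0$. For each $j<\ell$, exactly $2rq$ of the trees of height $j$ are designated \emph{loud}, and their roots are divided into $2r$ \emph{blocks} of $q$ roots. The other trees are arbitrary. We write $\rho$ for the total number of roots. The edges are as follows.
\begin{enumerate}
\item Every node hears its children, and the sink hears every root.
\item Every other node hears the sink.
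\item Every node $v$ of level $j+1$ hears the roots in a random set $O_v\subseteq\{1,\ldots,2r\}$ of the loud blocks of level $j$. To draw $O_v$, choose $r$ of the $2r$ indices uniformly, and then keep each of them with probability $1/2$.
\end{enumerate}
The sets $O_v$ are independent. Whatever their values, the diameter is at most $\ell+2$ and the in-degrees are at most $\rho$.

We draw the identifiers independently and uniformly from $\{1,\ldots,k^3\}$. They may collide, so we regard each message as a function of the sender's identifier, its inputs, and the multiset of partial records that it has heard so far. We extend this function arbitrarily to arguments that cannot arise in a legal network.

Let $a_v$ denote the identifier and the inputs of node $v$, and let $p_\theta$ be its law. The \emph{view} $\Pi$ consists of $a_{\mathrm{sink}}$ and the records of all the roots. It determines everything that the sink knows.

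\begin{theorem}\label{thm:fisher}
For every deterministic protocol and every $\theta_0\in[-1/2,1/2]$, the Fisher information of $\Pi$ about $\theta$ at $\theta_0$ is at most $C_0^{\,\ell}\,n\rho$, where $C_0$ is an absolute constant.
\end{theorem}

The inputs of the roots alone have Fisher information of order $n\rho$. The theorem says that everything below the roots adds at most a constant factor per level, although each level of a tree has $q$ times as many nodes as the one above it. We prove it in Section~\ref{sec:fisherproof}.

\subsection{Tools}\label{sec:tools}

An \emph{experiment} is a random variable $X$ with finitely many values, whose law $P_\theta$ is twice differentiable in $\theta$ and has a support that does not depend on $\theta$. Derivatives and expectations are taken at $\theta_0$ unless we indicate otherwise. The \emph{score} and the \emph{observed information} of $X$ are
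\[
U_X=\partial_\theta\ln P_\theta(X),\qquad J_X=-\partial_\theta^2\ln P_\theta(X).
\]
They satisfy $\E U_X=0$ and $\E J_X=\E U_X^2$, and the latter is the Fisher information. Both are additive when likelihoods are multiplied.

Note that $P_\theta''/P_\theta=U_X^2-J_X$. If $Y$ is a function of $X$, it follows that $U_Y=\E[U_X\mid Y]$ and $U_Y^2-J_Y=\E[U_X^2-J_X\mid Y]$. This gives the missing information principle \citep{Louis82}:
\begin{equation}\label{eq:louis}
J_Y=\E[J_X\mid Y]-\Var(U_X\mid Y)\le\E[J_X\mid Y].
\end{equation}

We also need to control tails. Let $g(x)=e^{|x|}-1-|x|$. This function is even and convex. It satisfies $g(x)\ge x^2/2$ and $e^x\le1+x+g(x)$ for all $x$, and $g(x)\le x^2$ for $|x|\le1$. Define
\[
\Gamma_\tau(X)=\E\bigl[g(U_X/\tau)+g(J_X/\tau^2)\bigr],
\]
which is nonincreasing in $\tau$. Since $0\le\E J_X=\E U_X^2\le2\tau^2\Gamma_\tau(X)$, we have
\begin{equation}\label{eq:mgf}
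\E e^{\pm U_X/\tau}\le1+\Gamma_\tau(X),\qquad \E e^{\pm J_X/\tau^2}\le1+3\Gamma_\tau(X).
\end{equation}
We call $Y$ \emph{$\tau$-light} if, for all $\theta$, it is distributed as a fixed function of an experiment $X$ with $\Gamma_\tau(X)\le1/q$. By \eqref{eq:louis}, \eqref{eq:mgf} and Jensen's inequality, a $\tau$-light $Y$ satisfies
\begin{equation}\label{eq:light}
\E e^{J_Y/\tau^2}\le e^{3/q}.
\end{equation}

For example, consider $a\sim p_\theta$. One input has score $z/(1+z\theta_0)\in[-2,2]$ and observed information in $[0,4]$. For $\tau^2\ge4n$, Hoeffding's lemma and the inequality $g(x)\le e^x+e^{-x}-2$ give
\begin{equation}\label{eq:own}
\Gamma_\tau(a)\le2\bigl(e^{2n/\tau^2}-1\bigr)+(4n/\tau^2)^2\le12n/\tau^2 .
\end{equation}

Write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2\in[0,2]$. Our first lemma says that the record of a node would have nearly the same law if its children were removed. This remains true for an observer who knows all the loud records, except with exponentially small probability.

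\begin{lemma}\label{lem:hide}
Let $\nu$ be a distribution on a finite set $\Xcal$, and let $a$ be a random variable with finitely many values. Let $\Psi(a,\cdot)$ map multisets of elements of $\Xcal$ to $s$-bit strings. Let $O$ be independent of $a$ and distributed as in Section~\ref{sec:network}. For fixed $x_1,\ldots,x_{2r}\in\Xcal$ and $x\in\Xcal$, define
\[
\mu=\text{law of }\bigl(a,\Psi(a,\{x_i\}_{i\in O})\bigr),\qquad
K_x=\text{law of }\bigl(a,\Psi(a,\{x\}\cup\{x_i\}_{i\in O})\bigr),
\]
and $\varphi(x_1,\ldots,x_{2r})=\E_{x\sim\nu}H^2(K_x,\mu)$. If $X_1,\ldots,X_{2r}$ are drawn independently from $\nu$, then
\[
\Pr\bigl[\varphi(X_1,\ldots,X_{2r})>14s/r\bigr]\le e^{-2s}.
\]
\end{lemma}

The second lemma converts such a statement into a bound on $\Gamma$.

\begin{lemma}\label{lem:contract}
There is an absolute constant $c_1\ge1$ with the following property. Let $X$ be an experiment such that $N=|U_X|/\tau+|J_X|/\tau^2$ satisfies $\E e^{N/2}\le15$. Given $X=x$, draw $Y$ from a distribution $K_x$ on a finite set, where $K_x$ does not depend on $\theta$. Let $\mu$ be any distribution on that set, and let $\varphi=\E H^2(K_X,\mu)$. Then $Y$ is a function of an experiment $X'$ with $\Gamma_{c_1\tau}(X')\le\sqrt\varphi$.
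\end{lemma}

The two lemmas are proved in Appendices~\ref{app:hide} and~\ref{app:contract}.

\subsection{The Information that Reaches the Sink}\label{sec:fisherproof}

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
We factor the likelihood of $\Pi$, bound each factor when the record of the sink is fixed in advance, and then take a union bound over that record.

\emph{Step 1: The likelihood factors over the trees.}
A tree of height $j$ is affected by the rest of the network only through its \emph{environment} $e_j$. This consists of the record $y$ of the sink and the records of the loud roots of levels below $j$. We can run the tree in isolation, with arbitrary strings in place of these records. Let $\nu^{e_j}_{j,\theta}$ be the resulting law of the record of its root, over the identifiers, inputs and sets $O_v$ of its nodes.

A candidate value $\pi=(a,(m_v)_v)$ of $\Pi$ determines the record $y(\pi)$ of the sink, and hence all the environments $e_j(\pi)$. We claim that $\Pi=\pi$ if and only if $a_{\mathrm{sink}}=a$ and every tree, run in isolation in its environment $e_j(\pi)$, produces its prescribed record $m_v$.

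Necessity is immediate. For sufficiency we use induction on the rounds, noting that the identifiers agree at the start. Suppose that in the first $t$ rounds, the real messages of the trees agree with the isolated runs, and the real messages of the sink agree with $y(\pi)$. Then the roots have so far sent what $\pi$ prescribes. Every node therefore has the same history in both executions, and sends the same message in round $t+1$. This proves the claim.

Different trees have independent randomness. Writing $j(v)$ for the level of $v$, we obtain
\begin{equation}\label{eq:factor}
P_\theta(\Pi=\pi)=p_\theta(a)\prod_{\text{roots }v}\nu^{\,e_{j(v)}(\pi)}_{j(v),\theta}(m_v).
\end{equation}

\emph{Step 2: One tree in a fixed environment.}
Fix $y$ and all the loud records, and abbreviate $\nu_j=\nu_{j,\theta_0}^{e_j}$. The record of a node of level $j+1$ has the form
\[
\Psi\bigl(a,\{x\}\cup\{x_i\}_{i\in O}\bigr).
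\]
Here $a$ holds its identifier and inputs, $x$ is the $q$-tuple of records of its children, and $x_1,\ldots,x_{2r}$ are the $q$-tuples of records of the loud blocks of level $j$. The function $\Psi$ depends on $y$. It treats $x$ and the $x_i$ symmetrically, because the node is not told which neighbors are its children.

Let $\varphi_j$ be the value of $\varphi$ in Lemma~\ref{lem:hide} for this $\Psi$, with $\nu=\nu_j^{\otimes q}$ and $a\sim p_{\theta_0}$. Call level $j$ \emph{good} if $\varphi_j\le14s/r=1/q^2$. Define
\[
\tau_j=(2c_1)^j\sqrt{12qn}\,.
\]
We claim that if all levels below $j$ are good, then the record of a node of level $j$ is $\tau_j$-light.

For $j=0$ the record is a function of $a$, and the claim follows from~\eqref{eq:own}. Assume the claim for $j$, and let level $j$ be good. The records of the $q$ children are functions of independent experiments, each with $\Gamma_{\tau_j}\le1/q$. Let $X$ be the tuple of these experiments. By~\eqref{eq:mgf},
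\[
\E e^{|U_X|/\tau_j}\le2e,\qquad\E e^{|J_X|/\tau_j^2}\le2e^3 .
\]
The Cauchy--Schwarz inequality gives $\E e^{N/2}\le2e^2\le15$, as required in Lemma~\ref{lem:contract}.

For the moment, draw $a$ from $p_{\theta_0}$ whatever the value of $\theta$. Then the pair consisting of $a$ and the record is obtained from $X$ through the distributions $K_x$ of Lemma~\ref{lem:hide}, which do not depend on $\theta$. By Lemma~\ref{lem:contract}, this pair is a function of an experiment $X'$ with $\Gamma_{c_1\tau_j}(X')\le1/q$.

Now multiply the likelihood of $X'$ by $p_\theta(a)/p_{\theta_0}(a)$. This defines an experiment $X''$ under which the pair has its true law for every $\theta$. At $\theta_0$ the law is unchanged, while $U_{X''}=U_{X'}+U_a$ and $J_{X''}=J_{X'}+J_a$. By the convexity of $g$ and by~\eqref{eq:own},
\[
\Gamma_{2c_1\tau_j}(X'')\le\tfrac12\Gamma_{c_1\tau_j}(X')+\tfrac12\Gamma_{c_1\tau_j}(a)\le1/q .
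\]
This completes the induction.

\emph{Step 3: A union bound over the feedback.}
For each $s$-bit string $y$, define a distribution $Q^y$ on views as follows. Draw $a\sim p_{\theta_0}$. Then, for $j=0,\ldots,\ell$, draw the records of the roots of level $j$ independently from $\nu^{e_j}_{j,\theta_0}$, where $e_j$ consists of $y$ and the loud records already drawn. Let $Z^y(\pi)$ be the sum, over all roots $v$, of the observed information of the family $\nu^{e_{j(v)}}_{j(v),\theta}$ at $m_v$. Equation~\eqref{eq:factor} gives
\begin{equation}\label{eq:PQ}
P_{\theta_0}(\Pi=\pi)=Q^{y(\pi)}(\pi),\qquad J_\Pi\le4n+Z^{y(\Pi)}(\Pi).
\end{equation}

Under $Q^y$, and given the lower levels, the loud blocks of level $j$ are independent draws from $\nu_j^{\otimes q}$. By Lemma~\ref{lem:hide}, all $\ell$ levels are good except with probability $\ell e^{-2s}$.

If the levels below $j$ are good, then the roots of level $j$ are conditionally independent and $\tau_\ell$-light. Taking conditional expectations from level $\ell$ down to level $0$, and using~\eqref{eq:light} for each root, we get
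\[
\E_{Q^y}\Bigl[\mathbf 1\{\text{all levels are good}\}\,e^{Z^y/\tau_\ell^2}\Bigr]\le e^{3\rho/q}.
\]
Let $\lambda=\tau_\ell^2(3\rho/q+2s)$. Markov's inequality gives $Q^y(Z^y>\lambda)\le(\ell+1)e^{-2s}$. By the first part of~\eqref{eq:PQ},
\[
P_{\theta_0}\bigl(Z^{y(\Pi)}(\Pi)>\lambda\bigr)\le\sum_yQ^y(Z^y>\lambda)\le2^s(\ell+1)e^{-2s}\le\frac1k\,,
\]
where we used $\ell+1\le k$ and $s\ge3\log_2k$.

Finally, $\Pi$ is a function of all the inputs, identifiers and sets $O_v$. So \eqref{eq:louis} shows that $J_\Pi\le4kn$ always. Since $\rho\ge2rq\ge2sq$, the Fisher information is
\[
\E J_\Pi\le4n+\lambda+4n=8n+12n(2c_1)^{2\ell}(3\rho+2sq)\le56\,(2c_1)^{2\ell}\,n\rho .\qedhere
\]
\end{proof}

\subsection{From Information to the Optimality Gap}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first append $\Delta$ rounds to the protocol, so that the sink learns the output of a random node. Each node $v$ draws a random sign with mean $w_v$. The nodes rank their identifiers by a shared random permutation, and flood the sign of the node of smallest rank. Call this sign $\hat\sigma$. When the identifiers are distinct the selected node is uniform, and so
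\begin{equation}\label{eq:err}
\E[G]=2|\theta|\cdot\Pr[\hat\sigma\ne\sign\,\theta].
\end{equation}
The records of the extended protocol fit in $s=3TB$ bits. Set
\[
\ell=\Delta-2,\qquad q=\bigl\lfloor(k/s)^{1/(\ell+3)}\bigr\rfloor .
\]

Suppose first that $q\ge113$. A tree of height $j$ has between $q^j$ and $2q^j$ nodes. The loud trees therefore use at most $8rq^\ell=112sq^{\ell+2}\le k-1$ nodes. We arrange the remaining nodes, other than the sink, greedily into trees of heights $\ell,\ell-1,\ldots,0$. This creates at most $k/q^\ell$ trees of height $\ell$, and at most $q$ trees of each smaller height. Since $k\le s(2q)^{\ell+3}$,
\[
\rho\le2rq\ell+k/q^\ell+q\ell\le\bigl(29\ell+2^{\ell+3}\bigr)\,s\,(k/s)^{3/(\Delta+1)} .
\]
If $C$ is large enough, then $\rho\le S$. Moreover, by Theorem~\ref{thm:fisher}, the view of the sink has Fisher information at most $nS/256$ throughout $[-1/2,1/2]$, for every value of the shared random string. The identifiers collide with probability at most $1/(2k)\le1/8$.

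If $q<113$, then $k<113^{\Delta+1}s$, and hence $S\ge1024k$ if $C$ is large enough. In this case we use the complete graph with fixed distinct identifiers, and call any node the sink. Its view has Fisher information at most $4kn\le nS/256$.

In both cases, let $\delta=4/\sqrt{nS}$, which is at most $1/2$ if $C$ is large enough. Fix the shared string, and let $A$ be the event that the sink obtains $\hat\sigma=1$. By the Cauchy--Schwarz inequality, $|\partial_\theta P_\theta(A)|$ is at most the square root of the Fisher information. Hence
\[
P_\delta(A)-P_{-\delta}(A)\le2\delta\sqrt{nS/256}=1/2 .
\]
The same inequality holds after averaging over the shared string.

If $\theta$ is uniform on $\{-\delta,\delta\}$, the sink therefore errs with probability at least $1/4$. With probability at least $1/8$, it errs and the identifiers are distinct. So there are a fixed legal network and a fixed $\theta\in\{-\delta,\delta\}$ for which the probability of error is at least $1/8$. By~\eqref{eq:err}, $\E[G]\ge\delta/4=1/\sqrt{nS}$.
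\end{proof}

\section{Online Prediction and Other Network Models}\label{sec:ext}

Throughout this section, $k$, $\Delta$, $T$ and $B$ satisfy the conditions of Theorem~\ref{thm:main}, and $S$ is given by~\eqref{eq:S}.

\subsection{Regret}

In the online setting, each node receives its $n$ inputs one at a time and makes a prediction before each of them. The $T$ rounds take place at any prescribed points of the stream.

\begin{corollary}\label{cor:regret}
For every online protocol for the sign problem, there exist a value of $\theta$ and a network of diameter at most $\Delta$ such that $\E[R(m)]\ge\sqrt{km/S}$.
\end{corollary}

For comparison, suppose that a spanning tree is given, and that the nodes pool their inputs whenever the number of inputs has doubled. This uses $T=O(\Delta\log m)$ rounds with $B=O(\log m)$. By~\eqref{eq:sign}, it gives regret $O(k+\sqrt m)$. Now let $\Delta=\lceil\sqrt{\log_2k}\,\rceil$, and let $m\ge k^2$ be polynomial in $k$. The same amount of communication then yields regret $O(\sqrt m)$ with the tree, and at least $\sqrt{km}/k^{o(1)}$ without it.

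\begin{proof}
Let each node simulate the online protocol and output the average of its predictions. Each prediction is independent of the input on which it is evaluated, and $F$ is linear. Hence $\E[R(m)]=m\,\E[G]\ge m/\sqrt{nS}$.
\end{proof}

\subsection{Constant Communication Load}

In the hard network a node receives many messages per round. A similar bound holds when every node sends one message and receives at most three.

\begin{corollary}\label{cor:degree}
Let $p=\lceil S\rceil$. For every protocol for the sign problem on $kp$ nodes, there exist a value of $\theta$ and a network with in-degrees at most three and diameter $O(\Delta\log p)$, such that $\E[G]\ge1/\sqrt{npS}$.
\end{corollary}

With $\Delta=\lceil\sqrt{\log_2k}\,\rceil$, the speed-up is thus at most $(TB)^2\cdot2^{O(\sqrt{\log k})}$.

\begin{proof}
Take a network on $k$ nodes with in-degrees at most $S$. Replace each node $u$ by a balanced binary tree on $p$ nodes, directed toward its root, with identifiers $(\id(u)-1)p+i$ for $1\le i\le p$. Add an edge from this root to every other node of its tree. The tree has $p+1$ empty child positions. For each node that $u$ hears, attach the root of that node's tree to one of these positions, in order of identifier. The new network has the stated degrees and diameter.

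If $u$ is given $np$ inputs, it can simulate its whole tree, broadcast the messages of the root, and output the average of the $p$ outputs. This is a protocol on $k$ nodes with the same value of $G$. Apply Theorem~\ref{thm:main} with $np$ in place of $n$.
\end{proof}

\subsection{Bidirectional Links in a Dynamic Environment}

One-way links are not needed if nodes can join and leave. Suppose that $k$ permanent nodes receive the inputs and produce the outputs, and that temporary nodes may relay information. In each round the links form an undirected graph. As in \citet{KLO10}, a node chooses its message before it learns its neighbors in that round.

\begin{corollary}\label{cor:churn}
In this model, for every protocol for the sign problem there exist a value of $\theta$ and a fixed sequence of graphs such that $\E[G]\ge1/\sqrt{nS}$. In this sequence, every permanent node can reach every other one within any $2\Delta+1$ consecutive rounds.
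\end{corollary}

\begin{proof}
Given a directed network, introduce a temporary node $(u,t)$ for each node $u$ and each $t\ge1$, with an identifier determined by $\id(u)$ and $t$. In round $2t-1$ it is linked only to $u$. In round $2t$ it is linked only to the nodes that hear $u$, and then it leaves.

Node $u$ can compute both messages of $(u,t)$, and whatever $(u,t)$ receives in round $2t$ is lost. So two rounds of this system are simulated by one round on the directed network, in which $u$ broadcasts the second message of $(u,t)$. Theorem~\ref{thm:main} applies to the simulation.
\end{proof}

\section{Related Work}\label{sec:related}

The closest result that we know of is due to \citet{KO11}, who study the same broadcast model. They show that approximating the number of nodes within a factor $1\pm\epsilon$ takes $\Omega(\min\{k,\epsilon^{-2}\}/B)$ rounds, even at diameter two. \citet{CYZG14} show that node failures make sums expensive in undirected networks. Both results are about computing a prescribed function accurately, and both use reductions from two-party communication problems. They do not rule out a linear speed-up in learning. If two parties divide the nodes between them, one of the two holds half of the inputs, and can learn nearly optimally by itself. Theorem~\ref{thm:main} instead shows that all but a vanishing fraction of the statistical information is lost. Counting in anonymous dynamic networks \citep{DLV22} faces a different obstacle, namely the lack of identifiers.

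Lower bounds for optimization over networks \citep{SBBLM17,KGGR21} and in graph oracle models \citep{WWSMS18,WBSS21} rest on the time needed for information to travel, or on the sequential nature of oracle calls. They hold even with unlimited messages. Our bound is of another kind, since with unlimited messages the sign problem is solved optimally in $\Delta$ rounds.

On the algorithmic side, \citet{DGSX10} give robust variants of distributed mini-batching. Decentralized methods avoid a spanning tree by averaging with neighbors \citep{DAW12,NO15}; see \citet{KAK26} for recent progress. Their guarantees typically depend on how fast this averaging mixes. Sketches that are insensitive to duplicates \citep{NGSA04,MS08} do run in time proportional to the diameter, but their size grows quadratically with the desired precision. Our result shows that in the broadcast model, no other method combines short messages, a linear speed-up and a running time close to the diameter.

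Communication lower bounds for statistical estimation \citep{ZDJW13,BGMNW16,BHO20} assume a fusion center or a shared blackboard. There, a logarithmic number of bits from each node suffices to estimate a scalar mean. \citet{BHO20} also proceed by bounding the Fisher information of a transcript. In social learning, \citet{DH19} show that shared sources can confound Bayesian agents who announce only their own estimates. Their agents follow a fixed rule, whereas ours may cooperate and use any encoding. \citet{KRR25} study aggregation along a directed acyclic graph whose agents observe different features.

Several ingredients of our proof are standard. The factorization~\eqref{eq:factor} is a form of the rectangle property of protocols, and the passage from mutual information to Hellinger distance follows \citet{BJKS04}. Lemma~\ref{lem:hide} combines a leave-one-out argument, as in \citet{HLW94}, with the device of conditioning on a rare event \citep{Marton86}.

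\section{Conclusions and Further Research}\label{sec:conc}

We have shown that a small diameter does not suffice for distributed learning with short messages. When nodes do not know who hears them, the worst-case speed-up is governed by the number of bits that a single node can broadcast. Telling each node the identifier of one parent restores a linear speed-up.

The result has three limitations. First, it applies only while $TB$ is smaller than $k$. This is unavoidable up to logarithmic factors, by Theorem~\ref{thm:upper}(b). In particular, it says nothing when a single message is already longer than $k$ bits, as happens with very high-dimensional gradients. It is open whether a changing topology creates a similar obstacle in that regime.

Second, our nodes do not know their out-degrees, which methods such as push-sum \citep{KDG03} require. We do not know the optimal speed-up when out-degrees are known. Nor do we know it when links are bidirectional and changing but no node ever leaves.

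Third, some quantitative gaps remain. For a fixed diameter and polylogarithmic $TB$, we have only located the exponent of the optimal speed-up between $1/\Delta$ and $3/(\Delta+1)$. For networks of bounded in-degree, the dependence on $TB$ lies between linear and quadratic.

\appendix

\section{Hiding the Children among the Loud Nodes}\label{app:hide}

In this appendix we prove Lemma~\ref{lem:hide}. Information is measured in nats. We use three standard facts: $H$ is a metric, $H^2$ is jointly convex, and $H^2(P,Q)\le\KL(P\|Q)$.

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
For $x,x_1,\ldots,x_r\in\Xcal$, form a multiset by keeping each $x_i$ independently with probability $1/2$. Let $h(x;x_1,\ldots,x_r)$ be the squared Hellinger distance between the laws of $(a,\Psi(a,\cdot))$ on this multiset with and without $x$ added. The function $h$ takes values in $[0,2]$ and is symmetric in its last $r$ arguments.

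We first show that for all $x_1,\ldots,x_{r+1}$,
\begin{equation}\label{eq:loo}
\sum_{i=1}^{r+1}h\bigl(x_i;(x_{i'})_{i'\ne i}\bigr)\le3s .
\end{equation}
Let $\beta_1,\ldots,\beta_{r+1}$ be independent uniform bits, and let $Y=(a,\Psi(a,\{x_i:\beta_i=1\}))$. The bits are independent of each other and of $a$. Therefore $\sum_iI(\beta_i;Y)\le I(\beta;Y)\le s\ln2$. Let $P_0$ and $P_1$ be the laws of $Y$ given $\beta_i=0$ and $\beta_i=1$, and let $\bar P$ be their average. Then
\[
I(\beta_i;Y)=\tfrac12\KL(P_0\|\bar P)+\tfrac12\KL(P_1\|\bar P)
\ge\tfrac12H^2(P_0,\bar P)+\tfrac12H^2(P_1,\bar P)\ge\tfrac14H^2(P_0,P_1).
\]
The last distance is the $i$th term of~\eqref{eq:loo}. Since $4\ln2<3$, this proves~\eqref{eq:loo}.

Now suppose that the event $\{\varphi>14s/r\}$ has probability greater than $e^{-2s}$. Let $Q$ be the law of $(X_1,\ldots,X_{2r})$ conditioned on this event. Then $\KL(Q\|\nu^{\otimes2r})\le2s$. Also, $Q$ is exchangeable because $\varphi$ is symmetric.

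Let $Q_t$ be the conditional law of $X_{t+1}$ given $X_1,\ldots,X_t$ under $Q$, and let $\kappa_t=\E_Q\KL(Q_t\|\nu)$. By the chain rule, $\sum_{t=0}^{2r-1}\kappa_t\le2s$. By convexity, removing $X_1$ from the conditioning cannot increase $\kappa_t$, and by exchangeability the result is $\kappa_{t-1}$. So the sequence $\kappa_t$ is nondecreasing, and
\[
\kappa_r\le2s/r .
\]

The set $O$ is drawn by first choosing $r$ indices. Joint convexity of $H^2$ and exchangeability therefore give
\[
\E_Q\,\varphi\le\E_Q\,\E_{x\sim\nu}\,h(x;X_1,\ldots,X_r).
\]
We have $\nu(x)\le2Q_r(x)+2(\sqrt{\nu(x)}-\sqrt{Q_r(x)})^2$ and $h\le2$. So the right-hand side is at most
\[
2\,\E_Q\,h(X_{r+1};X_1,\ldots,X_r)+4\kappa_r .
\]
By exchangeability and~\eqref{eq:loo}, the remaining expectation is at most $3s/r$. Thus $\E_Q\,\varphi\le6s/r+8s/r=14s/r$, which contradicts the definition of $Q$.
\end{proof}

\section{Contraction of the Score and the Observed Information}\label{app:contract}

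In this appendix we prove Lemma~\ref{lem:contract}. We construct an experiment that always reveals $Y$, and reveals $X$ as well with probability $O(\varphi)$. The outcomes on which $X$ stays hidden will have small score and small observed information.

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
For $y$ with $\mu(y)>0$, define
\[
\alpha(x,y)=\min\{K_x(y)/\mu(y),\,2\}-1\in[-1,1],\qquad\eta(y)=\E\,\alpha(X,y)^2 .
\]
For all $u\ge0$, we have $(\min\{u^2,2\}-1)^2\le6(u-1)^2$ and $u^2-2\le2(u-1)^2$. Taking $u^2=K_x(y)/\mu(y)$ and summing, we obtain
\begin{equation}\label{eq:two}
\sum_y\mu(y)\eta(y)\le6\varphi,\qquad\E\sum_y\bigl(K_X(y)-2\mu(y)\bigr)_+\le2\varphi .
\end{equation}
In the second sum, a term with $\mu(y)=0$ equals the corresponding term of $H^2(K_X,\mu)$.

Call $y$ \emph{plain} if $\mu(y)>0$ and $\eta(y)\le1/4$. By~\eqref{eq:two}, the other values have total $\mu$-measure at most $24\varphi$.

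Given $X=x$ and $Y=y$, we define $X'$ as follows. If $y$ is plain, then with probability $\min\{1,2\mu(y)/K_x(y)\}$ we set $X'=(y,*)$. In all other cases we set $X'=(y,x)$, and we call this event $\mathcal R$. Clearly $Y$ is a function of $X'$, and
\[
\Pr[\mathcal R]\le\E\sum_y\bigl(K_X(y)-2\mu(y)\bigr)_++2\sum_{y\text{ not plain}}\mu(y)\le50\varphi .
\]

Let $N'=|U_{X'}|/\tau+|J_{X'}|/\tau^2$. The function $g$ is increasing and superadditive on $[0,\infty)$. Hence $\Gamma_{c\tau}(X')\le\E\,g(N'/c)$ for every $c\ge1$. We bound this expectation separately on $\mathcal R$ and on its complement.

The probability of an outcome $(y,x)$ is $P_\theta(x)$ times a factor that does not depend on $\theta$. So $N'=N$ on $\mathcal R$. For $c\ge4$, convexity gives $g(N/c)\le(4/c)\,g(N/4)\le(4/c)\,e^{N/4}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rev}
\E\bigl[g(N'/c)\mathbf 1_{\mathcal R}\bigr]\le\frac4c\sqrt{15\cdot50\varphi}\,.
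\end{equation}

The probability of an outcome $(y,*)$ is $\mu(y)\psi(\theta)$, where $\psi(\theta)=1+\E_\theta\,\alpha(X,y)$. Since $y$ is plain, $1/2\le\psi(\theta_0)\le3/2$. Furthermore,
\[
\psi'(\theta_0)=\E[\alpha(X,y)U_X],\qquad\psi''(\theta_0)=\E[\alpha(X,y)(U_X^2-J_X)].
\]
The assumption $\E e^{N/2}\le15$ bounds $\E(N+N^2)^2$ by an absolute constant $c_2^2$. The Cauchy--Schwarz inequality then gives
\[
|\psi'(\theta_0)|\le c_2\tau\sqrt{\eta(y)},\qquad|\psi''(\theta_0)|\le c_2\tau^2\sqrt{\eta(y)} .
\]
On this outcome $U_{X'}=\psi'/\psi$ and $J_{X'}=(\psi'/\psi)^2-\psi''/\psi$. It follows that $N'\le c_3\sqrt{\eta(y)}$, with $c_3=4c_2+2c_2^2$. For $c\ge c_3$ we may use $g(x)\le x^2$, and \eqref{eq:two} yields
\begin{equation}\label{eq:hid}
\E\bigl[g(N'/c)\mathbf 1_{\mathcal R^c}\bigr]\le\frac{c_3^2}{c^2}\sum_{y\text{ plain}}\frac32\,\mu(y)\eta(y)\le\frac{9c_3^2}{c^2}\,\varphi .
\end{equation}
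Since $\varphi\le2$, the sum of \eqref{eq:rev} and \eqref{eq:hid} is at most $\sqrt\varphi$ when $c$ is a sufficiently large absolute constant $c_1$.
\end{proof}

\end{document}
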